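# Near-Optimal Convergence Rates for Distributionally Risk-Receptive and Robust $k$-Submodular Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study games in which an attacker blocks at most $r$ items and a defender then maximizes a $k$-submodular function by selecting at most $D$ items. The data depend on a scenario from a finite set $\Omega$ whose distribution is ambiguous. Park and Bansal showed that a decomposition algorithm solves the distributionally risk-receptive (DRR) and robust (DRO) versions in finitely many iterations. We replace finiteness by explicit bounds that depend on neither the size of the ground set, nor $k$, nor the ambiguity set. Our algorithm finds an exact optimum within $|\Omega|\binom{r+D}{r}$ iterations. For every $\alpha>1$, it also certifies an $\alpha$-approximate attack with a single master problem. The number of defender problems this takes per scenario is $O(1/\epsilon)^r$ for $\alpha=1+\epsilon<3$, and $O(r)+\exp(O(r\ln\alpha/\alpha^2))$ for $\alpha\ge3$. For the DRR problem, oracle lower bounds match the iteration count up to a factor of about two. They match the first exponent asymptotically as $\epsilon\to0$, and the second up to a factor $O(\ln\alpha)$. For the DRO problem, we also prove convergence rates for the unmodified algorithm of Park and Bansal and give an oracle-polynomial $O(\sqrt r)$-approximation.

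# 1 Introduction

Submodular and $k$-submodular functions measure the value of a selection in tasks such as feature selection and the placement of several types of sensors. When an adversary can disable items in advance, finding the most damaging attack is a min-max problem, called the $k$-submodular interdiction problem ($k$-SIP). Park and Bansal [1] introduced versions in which the data and the success of each attack are random, with a distribution known only to lie in an ambiguity set. The attacker plans for the most favorable distribution in DRR $k$-SIP and for the least favorable one in DRO $k$-SIP.

Their main result [1, Theorem 7] is that a decomposition algorithm solves DRR $k$-SIP in finitely many iterations, provided that linear functions can be optimized over the ambiguity set by a finite procedure. The DRO, risk-neutral and deterministic problems are handled in the same way. The proof observes that no attack is repeated before termination. The resulting bound is the number of feasible attacks, which can be $\binom nr$ or more for $n$ sites, and it gives no guarantee for a run that is stopped early.

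In this paper, we determine almost exactly how much work a decomposition method needs, both to reach an optimum and to certify a prescribed approximation ratio.

## 1.1 Contributions and Organization of the Paper

Our main result, Theorem 3, strengthens [1, Theorem 7] under the same assumption on the ambiguity set. Table 1 summarizes it for DRR $k$-SIP, together with our lower bounds. Throughout, $C=\binom{r+D}{r}$. A *round* evaluates one feasible attack in all scenarios.

| Goal | Unit | Sufficient (Theorem 3) | Necessary (Theorems 10, 11) |
|---|---|---|---|
| Exact optimum | rounds | $\lvert\Omega\rvert(C-1)+2$ | $\frac12\lvert\Omega\rvert(C-1)-1$ |
| Ratio $1+\epsilon$, $\epsilon\to0$ | defender problems | $\lvert\Omega\rvert\big((e+e/\epsilon)^r+1\big)$ | $\lvert\Omega\rvert(1/\epsilon)^{(1-o(1))r}$ |
| Ratio $\alpha\ge3$ | defender problems | $\lvert\Omega\rvert\big(O(r)+e^{O(r\ln\alpha/\alpha^2)}\big)$ | $\lvert\Omega\rvert\big(\frac15e^{r/(8\alpha^2)}-1\big)$ |

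**Table 1**: Worst-case bounds for DRR $k$-SIP

We prove three further results.

- The DRR algorithm of [1] can need $\binom nr$ iterations to certify any finite ratio, on instances that ours solves exactly in $nr+1$ iterations (Theorem 9).
- The DRO algorithm of [1], without modification, converges at a rate that depends only on $r$. In particular, it certifies ratio $\lceil\sqrt{2r}\rceil+1$ after $r+\lceil\sqrt{2r}\rceil$ iterations (Theorem 4).
- DRO $k$-SIP has an $O(\sqrt r)$-approximation that needs no master problem and no exact solution of a defender problem (Theorem 5).

Section 2 reviews related work, and Section 3 gives the formulations. Section 4 presents the inequalities, the algorithms and their proofs. Section 5 contains the lower bounds, and Section 6 concludes.

# 2 Literature Review

In this section, we discuss earlier work on submodular optimization and interdiction, and the combinatorial tools that we use.

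## 2.1 Submodular and $k$-Submodular Optimization

Huber and Kolmogorov [2] introduced $k$-submodular functions. Ohsaka and Yoshida [3] showed that greedy maximization under a size limit for each type loses at most a factor of three. We adapt their exchange argument to blocked items.

Svitkina and Fleischer [4] studied submodular minimization with a cardinality lower bound, which includes deterministic 1-SIP without a defender budget. They gave a bicriteria algorithm and an oracle lower bound, both with ratio of order $\sqrt{n/\ln n}$. Theorem 11 uses the hard functions and the indistinguishability argument of [4] and Goemans et al. [5]. We add the dependence on $r$, $\alpha$ and $|\Omega|$.

The sketches in [5, 6] approximate a submodular or subadditive function on all sets within $\sqrt n$, up to logarithmic factors. Theorem 2 is a result of the same kind, but it consists of valid linear inequalities, reaches any ratio, and has size independent of $n$. Mualem et al. [7] approximate submodular min-max problems in which the minimizing player is unconstrained.

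## 2.2 Interdiction Games

Fischetti et al. [8] developed a branch-and-cut method for interdiction games with a monotone follower. Tanınmış and Sinnl [9] treated submodular followers, and Park and Bansal [1] extended their inequalities to $k$ types and to distributional ambiguity. Kang and Bansal [10] gave finitely convergent methods for general DRR integer programs. Our DRR master problem is their reformulation, which keeps the cuts of different scenarios separate.

The closest quantitative result that we know is due to Mastin et al. [11]. For a deterministic three-level defense problem, they bound the number of best-response calls by a binomial coefficient in the two budgets. Our exact bound has the same form when $|\Omega|=1$. We are not aware of earlier convergence rates for DRR or DRO $k$-SIP.

## 2.3 Combinatorial Tools

The exact bound uses the skew two-families theorem of Frankl [12] and Kalai [13]. The proof of Theorem 4 adapts the popular-element induction of Erdős and Rado [14], and the counting argument of Ruszinkó [15] and Füredi [16] for cover-free families. The filling step in Section 4.1 is modeled on the primal-dual method [17]. The trade-off between budget and value in Lemma 7 is in the spirit of the pseudoapproximation of Burch et al. [18].

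# 3 $k$-Submodular Interdiction Problems: Definitions and Formulations

Let $N=\{1,\dots,n\}$ and $E=\{1,\dots,k\}\times N$. An item $(q,i)\in E$ has *type* $q$ and *site* $i$. For $c\in\mathbb R^E$ and $X\subseteq E$, write $c(X)=\sum_{u\in X}c_u$.

**Definition 1** ($k$-Submodular Function). A *placement* is a subset of $E$ in which no site occurs twice. A function $f$ on placements is *$k$-submodular* if
$$f(S)+f(T)\ge f(S\cap T)+f(S\sqcup T),$$
where $S\sqcup T$ is $S\cup T$ with all items at repeated sites removed. Its marginal gains $\rho_u(S)=f(S\cup\{u\})-f(S)$ have diminishing returns: $\rho_u(S)\ge\rho_u(T)$ whenever $S\subseteq T$, $u\notin T$ and $T\cup\{u\}$ is a placement.

**Definition 2** (Cut). Let $F:2^E\to\mathbb R_+$ and $Z\subseteq E$. A *cut for $F$ at $Z$* is a function $\ell(X)=v-c(X)$, also written $(v,c)$, such that
$$c\ge0,\qquad c(Z)=0,\qquad c(E)\le v,\qquad \ell(X)\le F(X)\ \text{ for all }X\subseteq E.$$
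It is *tight* if $v=F(Z)$. Note that every cut is a nonnegative function.

## 3.1 Formulations

We use the model of [1] in set notation. All budgets are nonnegative integers, with $A_q,D_q\le n$.

- The family $\mathcal X$ of feasible attacks consists of the sets $X\subseteq E$ with at most $A_q$ items of each type $q$ and at most $B_i$ items at each site $i$.
- The family $\mathcal S$ consists of the placements with at most $D_q$ items of each type $q$.

Put $r=\sum_qA_q$ and $D=\sum_qD_q$, and assume $r,D\ge1$.

Each scenario $\omega\in\Omega$ has a nonnegative monotone $k$-submodular function $f^\omega$ and a set $E^\omega\subseteq E$ of items on which an attack succeeds. For any $Z\subseteq E$, feasible for the attacker or not, the *defender problem* is
$$Q_\omega(Z)=\max\{f^\omega(S):S\in\mathcal S,\ S\cap Z\cap E^\omega=\emptyset\}.\tag{1}$$
Its feasible solutions are called *responses* to $Z$.

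The ambiguity set $\mathfrak P$ is a nonempty compact set of probability vectors on $\Omega$. For $w\in\mathbb R^\Omega$, let
$$\Psi_R(w)=\min_{p\in\mathfrak P}\sum_\omega p_\omega w_\omega,\qquad \Psi_A(w)=\max_{p\in\mathfrak P}\sum_\omega p_\omega w_\omega .$$
Both maps are nondecreasing and positively homogeneous. As in [1], we assume that these *distribution separation problems* can be solved finitely. DRR $k$-SIP and DRO $k$-SIP are, respectively,
$$\min_{X\in\mathcal X}\ \Phi_R(X):=\Psi_R\big((Q_\omega(X))_\omega\big)\qquad\text{and}\qquad\min_{X\in\mathcal X}\ \Phi_A(X):=\Psi_A\big((Q_\omega(X))_\omega\big).\tag{2}$$
Both reduce to the risk-neutral problem when $|\mathfrak P|=1$, and to the deterministic problem when $|\Omega|=1$. We drop the subscript in statements that hold for both, and write $\mathrm{OPT}$ for the optimal value.

# 4 Solution Methodologies: Valid Inequalities and Convergence Rates

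Section 4.1 constructs small families of cuts that approximate $Q_\omega$ on all attacks at once. Section 4.2 presents the algorithms and their guarantees. All proofs are in Section 4.3.

## 4.1 Valid Inequalities

The individual cuts are those of [9] and [1, Theorems 2 and 5]. Our contribution is the choice of the sets at which they are generated.

**Lemma 1.** *Let $S=\{u_1,\dots,u_m\}$ be a response to $Z$ in scenario $\omega$. Put $v=f^\omega(S)$, put $c_{u_j}=\rho^\omega_{u_j}(\{u_1,\dots,u_{j-1}\})$ for $u_j\in E^\omega$, and let $c$ vanish elsewhere.*

*(a) The pair $(v,c)$ is a cut for $Q_\omega$ at $Z$, and $c$ has at most $D$ nonzero entries. The cut is tight if $S$ is optimal.*

*(b) Given such cuts $(v^\omega,c^\omega)$ at $Z$ for all $\omega$, let $p$ attain $\Psi_A((v^\omega)_\omega)$. Then $\sum_\omega p_\omega(v^\omega,c^\omega)$ is a cut for $\Phi_A$ at $Z$. It is tight if all the responses are optimal.*

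All cuts generated below are of this form. Our constructions share one operation. Given $y\in[0,1]^E$ and a nonzero $d\in\mathbb R_+^E$, *filling along $d$* replaces $y$ by $y+\lambda d$, where
$$\lambda=\min\{(1-y_u)/d_u:d_u>0\},$$
and returns an item $u$ attaining the minimum. Afterwards $y\in[0,1]^E$ and $y_u=1$.

**The chain.** Start with $Z_0=\emptyset$ and $y=0$. For $j=0,1,\dots$, generate a cut $(v_j,c_j)$ at $Z_j$. Stop if $c_j=0$ or $j=2r-1$. Otherwise fill along $c_j$, obtain an item $u$, and set $Z_{j+1}=Z_j\cup\{u\}$. The item is new because $c_j(Z_j)=0$. Let $W$ be the last set of the chain, so that $|W|<2r$.

Fix a scenario $\omega$ and a ratio $\alpha>1$, and put $\beta=1-1/\alpha$. We build a pool $\mathcal C_\omega$ of tight cuts for $Q_\omega$.

**The pool for $\alpha\ge3$.** Let $h=\lfloor(\alpha-1)/2\rfloor$ and $t=\lceil r/h^2\rceil$. Run the chain with tight cuts. The pool consists of these cuts and a tight cut at $E\setminus T$ for every $T\subseteq W$ with $1\le|T|\le t$.

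**The pool for $1<\alpha<3$.** Let $K=\lceil r/\beta\rceil$. Grow a binary tree whose nodes are triples $(Z,U,y)$, starting from the root $(\emptyset,\emptyset,0)$. At a node, take a tight cut $(v,c)$ at $Z$, computed only once for each distinct $Z$. Let $d$ be $c$ with its entries in $U$ set to zero. The node is a leaf if $d=0$, or $|Z|=r$, or $|Z|+|U|=K-1$. Otherwise fill along $d$ to obtain $y'$ and an item $u\notin Z\cup U$. The left child is $(Z\cup\{u\},U,y')$ and the right child is $(Z,U\cup\{u\},y')$. The pool consists of the cuts at all nodes.

Define
$$\Lambda(r,\alpha)=\begin{cases}\big(e\alpha/(\alpha-1)\big)^r,&1<\alpha<3,\\ 2r+(2er/t)^t,&\alpha\ge3.\end{cases}$$
For $\alpha\ge3$ we have $\Lambda\le8r$ if $t=1$, and $\Lambda\le2r+(2eh^2)^{2r/h^2}$ otherwise. Hence $\Lambda\le8r+\exp(O(r\ln\alpha/\alpha^2))$ in this range.

**Theorem 2.** *The pool $\mathcal C_\omega$ is obtained by solving at most $\Lambda(r,\alpha)$ defender problems. The function $\tilde Q_\omega=\max_{\ell\in\mathcal C_\omega}\ell$ satisfies*
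$$\tilde Q_\omega(X)\le Q_\omega(X)\le\alpha\,\tilde Q_\omega(X)\qquad\text{for every }X\subseteq E\text{ with }|X|\le r.\tag{3}$$

## 4.2 Decomposition Algorithms for DRR and DRO $k$-SIPs

Algorithm 1 maintains one pool for each scenario. With $\tilde Q_\omega$ defined by the current pools, its master problem is
$$\min_{X\in\mathcal X}\ \Psi\big((\tilde Q_\omega(X))_\omega\big).\tag{4}$$

---

**Algorithm 1** Decomposition with scenario pools

1. For each $\omega$, build the pool $\mathcal C_\omega$ for the ratio $\alpha$. Set $\theta^{ub}\leftarrow\infty$.
2. Solve (4). Let $\hat X$ be an optimal solution and $\theta^{lb}$ its value.
3. For each $\omega$, solve (1) at $\hat X$ and add the resulting tight cut to $\mathcal C_\omega$.
4. If $\Phi(\hat X)<\theta^{ub}$, set $\theta^{ub}\leftarrow\Phi(\hat X)$ and make $\hat X$ the incumbent.
5. If $\theta^{ub}=\theta^{lb}$, return the incumbent. Otherwise go to Line 2.

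---

An *iteration* is one pass through Lines 2–5.

**Theorem 3** (Main Theorem). *Consider DRR or DRO $k$-SIP with any ambiguity set for which distribution separation can be solved finitely, and let $\alpha>1$.*

*(a) After the first iteration of Algorithm 1,*
$$\theta^{lb}\le\mathrm{OPT}\le\theta^{ub}\le\alpha\,\theta^{lb}.$$
*At this point it has solved one master problem and at most $|\Omega|(\Lambda(r,\alpha)+1)$ defender problems.*

*(b) Algorithm 1 returns a globally optimal attack after at most*
$$|\Omega|\left(\binom{r+D}{r}-1\right)+1$$
*iterations. This remains true if Line 1 puts only the tight cut at $\emptyset$ into each pool.*

**Remark 1.** Problem (4) involves no defender problem, and it can be solved finitely by distribution separation. In the DRR case with polyhedral or mixed-binary $\mathfrak P$, it is the following mixed-binary linear program, as in [10, Section 3.2]:
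$$\min\Big\{\sum_\omega\eta_\omega:\ \eta_\omega\ge vp_\omega-\sum_uc_uz_{\omega,u}\ \ \forall\omega,\ (v,c)\in\mathcal C_\omega;\quad 0\le z_{\omega,u}\le p_\omega,\ \ z_{\omega,u}\le x_u;\quad p\in\mathfrak P\Big\}.$$
Here $x$ ranges over the incidence vectors of $\mathcal X$. Since $c\ge0$, it is optimal to take $z_{\omega,u}=p_\omega x_u$. This master is larger than the one in [1]. Theorem 9 shows that the smaller master of [1] does not achieve our bounds.

For DRO $k$-SIP, the algorithm of [1] already converges quickly. It starts from any $X_1\in\mathcal X$. Iteration $L$ generates the tight cut $\ell_L$ for $\Phi_A$ at $X_L$ given by Lemma 1(b), and chooses $X_{L+1}$ to minimize $\max_{i\le L}\ell_i$ over $\mathcal X$. Let $\theta_L^{lb}$ be this minimum, and let $\theta^{ub}_L=\min_{i\le L}\Phi_A(X_i)$.

**Theorem 4.** *For DRO $k$-SIP, the algorithm of [1] satisfies $\theta_L^{ub}\le\alpha\,\theta_L^{lb}$ in each of the following cases:*

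*(a) $\alpha>1$ and $L\ge\alpha\big(\alpha/(\alpha-1)\big)^r$;*

*(b) $\alpha=h+1$ for an integer $h\ge1$, and $L\ge h+\sum_{s=1}^{t}\binom rs$, where $t=\big\lceil\frac{2r}{h(h+1)}\big\rceil$.*

Theorems 3 and 4 count integer programs, each of which may be hard to solve. The next result bounds the running time.

**Theorem 5.** *Let $h\ge1$ be an integer and $\Lambda=\Lambda(r,2h+1)$. A deterministic algorithm finds $X\in\mathcal X$ with $\Phi_A(X)\le(9h+3)\,\mathrm{OPT}$. It uses at most $\Lambda$ distribution separations and $\Lambda\cdot\mathrm{poly}(k,n,|\Omega|)$ function evaluations and arithmetic operations. In particular, the ratio $9\lceil\sqrt r\rceil+3$ is achieved in oracle-polynomial time.*

**Remark 2.** No polynomial-time algorithm achieves a finite ratio for DRR $k$-SIP unless P = NP. Take $k=D=1$, $r\ge2$, and a graph on $N$ with at least $\binom r2$ edges. Let the scenarios be the edges, with $f^\omega(S)=\min\{1,|S\cap\omega|\}$, and let all attacks succeed. Let $\mathfrak P$ consist of the distributions with $p_\omega\le1/\binom r2$ for all $\omega$. Then $\mathrm{OPT}=0$ exactly when the graph has a clique on $r$ vertices.

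## 4.3 Proofs of Lemma 1 and Theorems 2–5

**Proof of Lemma 1.** Monotonicity gives $c\ge0$ and $c(E)\le f^\omega(S)-f^\omega(\emptyset)\le v$. Since $S$ is a response to $Z$, we have $c(Z)=0$. For any $X$, the set $S'=S\setminus(X\cap E^\omega)$ is a response to $X$. Adding its items in order and using diminishing returns,
$$Q_\omega(X)\ge f^\omega(S')\ge f^\omega(\emptyset)+\sum_{j:\,u_j\in S'}\rho^\omega_{u_j}(\{u_1,\dots,u_{j-1}\})=v-c(X).$$
This proves (a). Part (b) follows by averaging, since $\Phi_A(X)\ge\sum_\omega p_\omega Q_\omega(X)$ for every $X$. $\square$

**Lemma 6.** *Let $F$ be $Q_\omega$ or $\Phi_A$. Then $F$ is nonincreasing. Moreover, if $X\supseteq Z\setminus(T_1\cup\dots\cup T_m)$, then*
$$F(X)\le F(Z)+\sum_{l=1}^mF(E\setminus T_l).\tag{5}$$

*Proof.* Monotonicity is clear from (1). For sets $Y,Y'\subseteq E$, take a tight cut $(v,c)$ at $Y\cap Y'$. Since $c(Y\cap Y')=0$, we have $c(Y)+c(Y')\le c(E)\le v$. Thus
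$$F(Y)+F(Y')\ge2v-c(Y)-c(Y')\ge v=F(Y\cap Y').$$
Apply this repeatedly to $Z\cap\bigcap_l(E\setminus T_l)$, which is a subset of $X$. $\square$

**Lemma 7.** *Run the chain with arbitrary cuts, not necessarily tight. Let $h\ge1$ and $|X|\le r$, and suppose that $v_j-c_j(X)\le\tau$ for every $j$. Then some index $j$ satisfies*
$$v_j\le(h+1)\tau\qquad\text{and}\qquad|Z_j\setminus X|\le r/h.$$

*Proof.* Call an index $i$ *high* if $v_i>(h+1)\tau$. For a high index,
$$c_i(X)\ge v_i-\tau>h\tau\qquad\text{and}\qquad c_i(E\setminus X)\le v_i-c_i(X)\le\tau.$$
Therefore
$$c_i(X)>h\,c_i(E\setminus X).\tag{6}$$

Suppose that every index is high. Then no $c_i$ vanishes, so the chain reaches $j=2r-1$. Fill once more, along $c_{2r-1}$. The resulting $y$ has at least $2r$ entries equal to one. It is a nonnegative combination of the $c_i$ in which $c_0$ has a positive coefficient. By (6), $y(E\setminus X)<y(X)\le r$. So $y(E)<2r$, a contradiction.

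Let $j$ be the first index that is not high. When $Z_j$ is formed, $y$ equals one on $Z_j$ and is a nonnegative combination of $c_0,\dots,c_{j-1}$. By (6),
$$|Z_j\setminus X|\le y(E\setminus X)\le y(X)/h\le r/h.\qquad\square$$

**Proof of Theorem 2.** The first inequality in (3) holds because all cuts are valid. Fix $X$ with $|X|\le r$.

*Case $\alpha\ge3$.* Since $t\le r$, the number of defender problems is at most
$$2r+\sum_{s=1}^t\binom{2r}{s}\le2r+(2er/t)^t.$$
Apply Lemma 7 with $\tau=\tilde Q_\omega(X)$. It gives $j$ with $Q_\omega(Z_j)\le(h+1)\tau$ and $|Z_j\setminus X|\le r/h\le ht$. Split $Z_j\setminus X$ into at most $h$ nonempty sets $T_l$ of size at most $t$.

The pool contains a tight cut at $E\setminus T_l$. Its coefficients vanish outside $T_l$, and hence on $X$. Its value at $X$ is therefore $Q_\omega(E\setminus T_l)$, so $Q_\omega(E\setminus T_l)\le\tau$. By (5),
$$Q_\omega(X)\le(h+1)\tau+h\tau\le\alpha\tau.$$

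*Case $1<\alpha<3$.* Encode a node by its sequence of left and right moves, padded with right moves to length $K-1$. Right moves do not change $Z$, so nodes with the same code have the same $Z$. Each code has at most $r$ left moves, and $r\le K-1<r/\beta$. The number of distinct sets $Z$ is thus at most
$$\sum_{s=0}^r\binom{K-1}{s}\le\big(e(K-1)/r\big)^r\le(e/\beta)^r.$$

Follow the path from the root to a leaf that moves left exactly when the returned item lies in $X$. Along this path, $Z\subseteq X$ and $U\cap X=\emptyset$. Suppose that $\tilde Q_\omega(X)<Q_\omega(X)/\alpha$. At every node of the path we have $Q_\omega(X)\le Q_\omega(Z)=v$, and so $v-c(X)<v/\alpha$. It follows that
$$d(X)=c(X)>\beta v\ge\beta\,d(E).\tag{7}$$
In particular $d\ne0$. Also $Z\ne X$, because $c(Z)=0$, and so $|Z|<r$. The leaf must therefore have $|Z|+|U|=K-1$.

Fill once more at the leaf. The resulting $y$ has at least $K$ entries equal to one. Sum (7) along the path with the step lengths as weights, the first of which is positive. This gives $y(X)>\beta y(E)\ge\beta K\ge r$, contradicting $y(X)\le|X|\le r$. $\square$

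**Lemma 8** ([12, 13]). *Let $(P_i,X_i)$, $i=1,\dots,M$, be pairs of finite sets with $|P_i|\le D$ and $|X_i|\le r$. Suppose that $P_i\cap X_i=\emptyset$ for all $i$, and $P_i\cap X_j\ne\emptyset$ for all $i<j$. Then $M\le\binom{r+D}{r}$.*

**Proof of Theorem 3.** The cuts are valid and $\Psi$ is nondecreasing, so $\theta^{lb}\le\mathrm{OPT}\le\theta^{ub}$ after every iteration. In the first iteration, (3) and homogeneity give
$$\theta^{ub}=\Psi\big((Q_\omega(\hat X))_\omega\big)\le\alpha\,\Psi\big((\tilde Q_\omega(\hat X))_\omega\big)=\alpha\,\theta^{lb}.$$
Together with the count in Theorem 2, this proves (a).

For (b), note that the algorithm stops if, in Line 2, $\tilde Q_\omega(\hat X)=Q_\omega(\hat X)$ for all $\omega$. So each iteration that does not stop can be charged to a scenario with $\tilde Q_\omega(\hat X)<Q_\omega(\hat X)$. We show that each scenario is charged at most $C-1$ times.

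Fix $\omega$. Let $X_0=\emptyset$, and let $X_1,\dots,X_m$ be attacks from iterations charged to $\omega$, in chronological order. Let $\ell_i=(v_i,c_i)$ be the tight cut at $X_i$ that was added to $\mathcal C_\omega$, and let $P_i$ be the support of $c_i$. Then $|P_i|\le D$ and $P_i\cap X_i=\emptyset$.

Sort the indices by decreasing $v_i$, breaking ties chronologically. Suppose that $i$ precedes $j$ in this order and $P_i\cap X_j=\emptyset$. Then
$$v_j=Q_\omega(X_j)\ge\ell_i(X_j)=v_i\ge v_j.$$
Equality holds throughout, so $i<j$ by the tie-breaking rule. Thus $\ell_i$ was already in the pool when $X_j$ was chosen, and $\tilde Q_\omega(X_j)=Q_\omega(X_j)$ at that time. This contradicts the charge. Hence Lemma 8 applies to the sorted pairs and gives $m+1\le C$. $\square$

**Proof of Theorem 4.** Suppose that $\theta_L^{ub}>\alpha\theta_L^{lb}$, and write $\ell_i=(v_i,c_i)$. Since $\theta_L^{lb}\ge0$, we have $v_i\ge\theta_L^{ub}>0$ for $i\le L$. For $i<j\le L+1$,
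$$\ell_i(X_j)\le\theta^{lb}_{j-1}\le\theta_L^{lb}<v_i/\alpha.$$
With $\beta=1-1/\alpha$, the nonnegative vectors $\mu_i=c_i/v_i$ therefore satisfy
$$\mu_i(E)\le1,\qquad\mu_i(X_i)=0,\qquad\mu_i(X_j)>\beta\qquad\text{whenever }i<j.\tag{8}$$

(a) We show by induction on $r$ that any sequence of $M$ sets of size at most $r$ that admits vectors as in (8) has $M\le\sum_{s=0}^r\beta^{-s}$. For $r=0$, (8) forces $M\le1$. Let $r\ge1$ and $M\ge2$. Since $\sum_{j\ge2}\mu_1(X_j)>\beta(M-1)$ and $\mu_1(E)\le1$, some item $u$ lies in more than $\beta(M-1)$ of the sets.

Keep only the sets containing $u$, and delete $u$ from each. Their vectors vanish at $u$, so (8) is preserved. By induction $\beta(M-1)\le\sum_{s=0}^{r-1}\beta^{-s}$, which proves the claim. Taking $M=L+1$ gives $L\le\sum_{s=1}^r\beta^{-s}<\alpha\beta^{-r}$, contrary to the hypothesis.

(b) Put $Y_i=X_{L+1}\setminus X_i$ for $i\le L$. Let $J\subseteq\{i+1,\dots,L\}$ with $|J|\le h$. By (8), $\mu_i(E\setminus X_j)<1/(h+1)$ for $j\in J$. Hence
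$$\mu_i\Big(X_{L+1}\cap\bigcap_{j\in J}X_j\Big)>\frac h{h+1}-\frac{|J|}{h+1}\ge0.$$
This intersection therefore contains an item outside $X_i$. That item lies in $Y_i$ and in no $Y_j$ with $j\in J$. Thus no $Y_i$ is covered by $h$ or fewer later sets.

Call $i$ *good* if $Y_i$ has a nonempty subset of size at most $t$ that is contained in no later $Y_j$. Such subsets are distinct for distinct good indices. Since they lie in $X_{L+1}$, there are at most $\sum_{s=1}^t\binom rs$ good indices.

Suppose that $h$ indices $i_1>\dots>i_h$ are not good. We claim that
$$\big|Y_{i_l}\setminus(Y_{i_1}\cup\dots\cup Y_{i_{l-1}})\big|>t(h-l+1)\qquad(l=1,\dots,h).$$
Otherwise this difference splits into at most $h-l+1$ nonempty parts of size at most $t$. Each part lies in a later set, so $Y_{i_l}$ would be covered by at most $h$ later sets.

These differences are disjoint subsets of $X_{L+1}$. Hence $r>th(h+1)/2\ge r$, which is impossible. Therefore $L\le h-1+\sum_{s=1}^t\binom rs$, contrary to the hypothesis. $\square$

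**Proof of Theorem 5.** *Greedy cuts.* Given $Z$ and $\omega$, start from $G=\emptyset$. Repeatedly add an item of largest marginal gain among those that keep $G$ a response to $Z$, until none can be added. Following [3], we show that $Q_\omega(Z)\le3f^\omega(G)$.

Maintain a response $O\supseteq G$ that is initially optimal. Suppose that greedy is about to add $u=(q,i)\notin O$. Delete from $O$ its item at site $i$, if there is one. If $D_q$ items of type $q$ remain, also delete one of them that is not in $G$. Then insert $u$.

Every deleted item was a candidate in this greedy step. By diminishing returns and monotonicity, $f^\omega(O)$ decreases by at most $2\rho^\omega_u(G)$. At the end $O=G$ by maximality. Summing over the steps gives $Q_\omega(Z)-f^\omega(G)\le2f^\omega(G)$.

Lemma 1(b), applied to the greedy responses, now gives a cut $(g(Z),c)$ for $\Phi_A$ at $Z$ with
$$\Phi_A(Z)/3\le g(Z)\le\Phi_A(Z).\tag{9}$$

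*The algorithm.* Put $t=\lceil r/h^2\rceil$. Run the chain with these cuts, and compute $g(E\setminus T)$ for all $T\subseteq W$ with $1\le|T|\le t$. Let $\mathrm{ex}(Z)$ be the sum of the amounts by which $Z$ exceeds the budgets $A_q$ and $B_i$.

For each chain index $j$, start from $Z=Z_j$. While $\mathrm{ex}(Z)>0$, remove from $Z$ a set $T$ that minimizes $g(E\setminus T)$ subject to
$$T\subseteq Z,\qquad1\le|T|\le t,\qquad\mathrm{ex}(Z\setminus T)\le\max\{\mathrm{ex}(Z)-t,0\}.\tag{10}$$
The *score* of $j$ is $g(Z_j)$ plus the sum of $g(E\setminus T)$ over the removed sets. Return the final set for an index of least score. This takes at most $\Lambda$ cuts and the stated amount of further work.

*Analysis.* Let $X^*$ be an optimal attack. Any violated budget counts an item outside $X^*$, and deleting that item lowers the excess by at least one. Repeating this up to $t$ times shows that (10) always has a solution $T$ disjoint from $X^*$. For this solution,
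$$g(E\setminus T)\le\Phi_A(E\setminus T)\le\Phi_A(X^*).$$
So the algorithm returns a feasible attack, and every removal adds at most $\mathrm{OPT}$ to a score.

Apply Lemma 7 with $X=X^*$ and $\tau=\mathrm{OPT}$. It gives $j$ with $g(Z_j)\le(h+1)\mathrm{OPT}$ and $|Z_j\setminus X^*|\le ht$. Each item counts toward two budgets, so $\mathrm{ex}(Z_j)\le2ht$. There are thus at most $2h$ removals for this index, and its score is at most $(3h+1)\mathrm{OPT}$. By (5) and (9), the returned attack has value at most three times the least score. $\square$

# 5 Lower Bounds

In this section, we show that the DRR algorithm of [1] can be forced to enumerate attacks, and that Theorem 3 is close to best possible. All instances have $k=1$, $B_i=1$ and $E^\omega=E$, and we identify $E$ with $N$. The ambiguity set contains all distributions, so $\Phi_R=\min_\omega Q_\omega$.

## 5.1 Statements

**Theorem 9.** *For all $n>r$ there is a DRR instance with $D=1$ and $|\Omega|=n$ on which Algorithm 1 of [1] needs at least $\binom nr$ iterations to obtain a positive lower bound, although $\mathrm{OPT}=1$. Our Algorithm 1 solves it within $nr+1$ iterations.*

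A *round-based method* learns about the functions only in rounds. In each round it chooses $X\in\mathcal X$. For every $\omega$, it then receives some optimal response and the values of $f^\omega$ on all subsets of that response. The algorithm of [1] is round-based. So is Algorithm 1 when started from the cuts at $\emptyset$, and it then uses at most $|\Omega|(C-1)+2$ rounds.

**Theorem 10.** *For all $r$, $D$ and $|\Omega|$, every deterministic round-based method that solves DRR $k$-SIP exactly needs at least $\frac12|\Omega|(C-1)-1$ rounds in the worst case.*

The last bound applies to arbitrary algorithms with oracle access. A *call* names a scenario and does one of two things. It evaluates $f^\omega$ at a placement, or it solves (1) at any $Z\subseteq E$ and returns an optimal response together with its cut, for an ordering of $E$ chosen by the algorithm.

**Theorem 11.** *Fix $r$, $|\Omega|$ and $\alpha>1$, and put $\beta=1-1/\alpha$. Suppose that, on every DRR instance with these parameters, a randomized algorithm makes at most $M$ calls and returns an $\alpha$-approximate attack with probability at least $2/3$. Then*
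$$M\ge|\Omega|\Big(\frac2{3\delta}-1\Big)$$
*for each of the following values of $\delta$:*

*(a) $\delta=\exp\big(1-r/(e^2\alpha^2)\big)$;*

*(b) $\delta=\big(2e\beta\ln(1/\beta)\big)^r$, provided that $\beta\le1/e$.*

Parts (a) and (b) give the last two lower bounds in Table 1. With $|\Omega|=1$, they also apply to the deterministic and DRO problems. The instances for (a) have $n\le2r$. So, as already follows from [4], the oracle-polynomial ratio in Theorem 5 is optimal up to a factor $O(\sqrt{\ln r})$.

## 5.2 Proofs of Theorems 9–11

**Proof of Theorem 9.** Let $\Omega=N$. Put $f^i(\emptyset)=0$, $f^i(S)=2$ if $i\in S$, and $f^i(S)=1$ otherwise. These are monotone submodular functions, and $\mathrm{OPT}=1$.

When all attacks succeed, the inequality [1, (12)] generated at $\hat X$, with optimal responses $\hat S^\omega$, is
$$\eta\ge\Phi_R(\hat X)-\sum_{i\in X}\ \max_{p\in\mathfrak P}\sum_{\omega:\,i\in\hat S^\omega}p_\omega\rho^\omega_i(\emptyset).$$
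For $i\notin\hat X$, the unique optimal response in scenario $i$ is $\{i\}$, so item $i$ has coefficient $2$. Since $\Phi_R(\hat X)\le2$, the right-hand side is nonpositive for every $X\not\subseteq\hat X$. The lower bound therefore stays nonpositive until every set of size $r$ has been evaluated. The last claim is Theorem 3(b) with $D=1$. $\square$

**Proof of Theorem 10.** Let $N$ be a disjoint union of blocks $N_\omega$ of size $r+D$. In each block, fix a subset $N'_\omega$ of size $\lfloor r/2\rfloor+D$. The base instance has $f^\omega(S)=\min\{|S\cap N_\omega|,D\}$.

A *candidate* is a pair $(\omega,H)$ with $H\subseteq N_\omega$, $|H|=D$ and $H\not\subseteq N'_\omega$. Its instance replaces only $f^\omega$, by
$$\min\{|S\cap N_\omega|,\ D,\ D-1+|(S\cap N_\omega)\setminus H|\}.$$
This is the rank function of a truncated partition matroid. It differs from the base function only when $S\cap N_\omega=H$. In this instance, the attack $N_\omega\setminus H$ has value $D-1$ and every other feasible attack has value $D$. Distinct candidates thus have distinct unique optima.

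The map $x\mapsto\binom{x+D}{D}$ is increasing and convex for $x\ge0$, so $\binom{\lfloor r/2\rfloor+D}{D}\le(C+1)/2$. Hence there are at least $|\Omega|(C-1)/2$ candidates.

Run the method on the base instance. In scenario $\omega$, answer an attack $X$ with a $D$-element subset of $N_\omega\setminus X$. Choose this subset inside $N'_\omega$ whenever $|X\cap N_\omega|\le r/2$. At most one block fails this condition, so each round returns at most one candidate. All the answers are also correct for the instance of any candidate that has not been returned. If two such candidates remain when the method stops, its output is wrong for one of them. $\square$

**Proof of Theorem 11.** Let $m\ge1$ be an integer, to be chosen below. Put $n=D=r+m$ and $b=\lceil m/\alpha\rceil-1$. Since $b<m/\alpha$, there is $\gamma>0$ with $\alpha(b+\gamma m)<m$. Following [4, 5], define for each $m$-element set $H\subseteq N$
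$$f_0(S)=\min\{|S|,m\}+\gamma|S|,\qquad f_H(S)=\min\{|S|,\,m,\,b+|S\setminus H|\}+\gamma|S|.$$
Each is a matroid rank function plus $\gamma|S|$. The unique optimal response to any $Z$ is therefore $N\setminus Z$.

Choose $\omega^*$ and $H$ independently and uniformly at random. Use $f_H$ in scenario $\omega^*$ and $f_0$ in all others. Then $\mathrm{OPT}\le f_H(H)=b+\gamma m$, whereas $f_0(N\setminus X)\ge m$ for all $X\in\mathcal X$. Hence an $\alpha$-approximate attack $X$ must satisfy $f_H(N\setminus X)\ne f_0(N\setminus X)$.

The answer to a call is determined by the values of one function on a nested family of sets that is fixed by the call. There is an $m$-element set $S'$ comparable under inclusion with every member of this family. If $f_H(S)\ne f_0(S)$, then $|S\cap H|>b$ and $|S\setminus H|<m-b$. The first inequality gives $|S'\cap H|>b$ when $S\subseteq S'$, and the second gives the same conclusion when $S\supseteq S'$. Let
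$$\delta_0=\Pr\big[|S'\cap H|>b\big],$$
which is the same for all $m$-element sets $S'$.

Fix the random choices of the algorithm, and consider its run when every function is $f_0$. Each call in this run has a different answer on the random instance with probability at most $\delta_0/|\Omega|$. The output of this run is $\alpha$-approximate for the random instance with probability at most $\delta_0$. Averaging over the random choices gives
$$\frac23\le\frac{M\delta_0}{|\Omega|}+\delta_0.$$
It remains to choose $m$ so that $\delta_0\le\delta$.

(a) Take $m=\lfloor r/(e^2\alpha)\rfloor$. If this is zero, then $\delta>1$ and there is nothing to prove. Otherwise put $j=b+1\ge m/\alpha$. A union bound over the $j$-element subsets of $S'$ gives
$$\delta_0\le\binom mj\Big(\frac mn\Big)^j\le\Big(\frac{e\alpha m}{r}\Big)^j\le e^{-m/\alpha}\le\exp\Big(1-\frac r{e^2\alpha^2}\Big).$$

(b) Put $\sigma=\ln(1/\beta)\ge1$ and $m=\lfloor r/(\beta\sigma)\rfloor$. Since $\beta\sigma\le1/e$, we have $m\ge1$. Also $r/n\le\beta\sigma$. If $|S'\cap H|>b$, then $|S'\setminus H|\le\beta m\le r/\sigma$. In that case the $r$-element sets $N\setminus S'$ and $N\setminus H$ share at least $r-r/\sigma$ elements. A union bound over the subsets of $N\setminus S'$ gives
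$$\delta_0\le2^r(\beta\sigma)^{r-r/\sigma}\le(2\beta\sigma)^r\beta^{-r/\sigma}=(2e\beta\sigma)^r.\qquad\square$$

# 6 Conclusion

We strengthened the finite convergence theorem for DRR and DRO $k$-SIP to bounds that do not depend on the number of sites or on the ambiguity set. For the DRR problem, the worst-case number of rounds needed for an exact optimum is of order $|\Omega|\binom{r+D}{r}$. The number of defender problems needed for ratio $1+\epsilon$ is $|\Omega|(1/\epsilon)^{(1+o(1))r}$ as $\epsilon\to0$. For the DRO problem, the original algorithm certifies a ratio of $O(\sqrt r)$ in $O(r)$ iterations, and a ratio of the same order is achievable in oracle-polynomial time.

For large $\alpha$, our upper and lower exponents differ by a factor of order $\ln\alpha$, and we have not closed this gap. All of our results concern the worst case. Whether the smaller number of iterations pays for the larger master problem on practical instances remains to be tested.
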